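# When Is Thompson Sampling Consistent for Feature Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling selects features by fitting a learner on random subsets and rewarding the features that look important. Its known consistency guarantees assume strong identifiability, under which every feature is judged correctly in every subset. We remove this assumption. Suppose a feature is rewarded by its marginal contribution to some score of the subset, as with leave-one-covariate-out or Shapley importance. Barring ties, we prove that the unmodified algorithm converges almost surely to a local optimum of the score, for every data distribution and every base learner. Each local optimum is reached with positive probability, so the algorithm is consistent if and only if the true feature set is the only one. The proof rests on an exact invariance property of Thompson sampling that holds for arbitrary rewards. We also prove recovery in polynomially many rounds for high-dimensional linear models, without the irrepresentable condition. Finally, we show that permutation importance can prevent convergence, and that a recent top-two variant is inconsistent whenever a noise feature looks important in isolation.

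## 1 Introduction

Feature selection asks which of $K$ recorded variables drive an outcome. Let the data generating process (DGP) be

$$y=f(x_{S^*})+\epsilon,\qquad E[\epsilon\mid x]=0,$$

where $S^*\subseteq[K]$ is an unknown set of size $d\ge1$ and the coordinates of $x$ may be dependent. The goal is to recover $S^*$.

Stability selection [Meinshausen and Bühlmann, 2010] refits a base learner on resampled data, using all the features each time. Bandit selection fits it on a subset of the features and lets past results determine the next subset. The standard algorithm is Thompson sampling with one Beta posterior per feature [Durand and Gagné, 2014, Liu and Ročková, 2021].

The difficulty, emphasized by Wu [n.d.], is that the importance of a feature depends on which others are present. A noise feature can stand in for an omitted signal, and a signal can be masked. Every posterior is therefore updated with rewards whose law depends on all the other posteriors.

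Existing theory avoids this feedback through *strong identifiability*: in every subset, true features have mean reward above $1/2$ and noise features have mean reward below $1/2$. Applied to singletons, this condition says that screening the features one at a time already works. Wu asks which combinations of DGP, learner and reward make bandit selection consistent, and whether the conditions can be placed on the DGP itself.

We give a necessary and sufficient condition for all rewards that measure a marginal contribution. Call a set *stable* if its members have mean reward above $1/2$ and any other feature, when added, has mean reward below $1/2$. Our main theorem says that Thompson sampling converges almost surely to a stable set. Consistency holds exactly when $S^*$ is the only such set. For example, with a consistent learner and leave-one-covariate-out rewards, additive models are recovered however strongly their features are correlated, while pure interactions can be missed forever.

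We then show that if strong identifiability holds only after summing over the misclassified features, polynomially many rounds suffice. This covers correlated Gaussian linear models with $O(d\log K)$ observations. Two negative results show that the choices of reward and of sampling rule both matter.

### 1.1 Related work

Liu and Ročková [2021] prove consistency of Thompson sampling under strong identifiability, and Wu [n.d.] uses the same assumption for a top-two variant. Le and Lin [2026] combine Thompson sampling with a forward search and leave-one-out credit. Their guarantee assumes a uniform reward margin, which they verify when the noise columns are orthogonal to the signals. Among other adaptive subsampling schemes, Staerk et al. [2021] prove convergence under an ordering condition on the relevant features. Liu and Zheng [2026] analyze leave-one-covariate-out guided sampling and leave general correlation open.

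Our problem is also one of learning in a potential game [Monderer and Shapley, 1996], with the features as players. Convergence results for such games, typically under genericity conditions, are known for multiplicative weights [Kleinberg et al., 2009, Héliou et al., 2017] and smooth fictitious play [Swenson and Poor, 2019]. Giannou et al. [2021] show that only strict equilibria are stable under regularized learning. Xiong et al. [2024] study two Thompson samplers with all payoffs unknown, under a condition on the payoff matrix.

These results do not cover our algorithm. Its effective step sizes are not square summable, and each feature has its own random clock, which may grow like $\log t$ or like $t$. We also allow degenerate mixed equilibria.

Our proofs draw on several earlier ideas. Vlatakis-Gkaragkounis et al. [2020] use volume preservation to show that mixed equilibria do not attract continuous-time regularized learning. Bounding the regularity of a distribution through the growth of its entropy goes back to Nash [1958]; see also Benjamini et al. [2015]. The condition in Section 4 is a form of variational stability [Mertikopoulos and Zhou, 2019]. The arguments there use posterior odds as in Agrawal and Goyal [2013], a forward-backward inequality in the style of Zhang [2011], and the observation behind the reweighting algorithm of Clarkson [1995].

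### 1.2 Outline

Section 2 describes the algorithm and the rewards. Section 3 characterizes consistency. Section 4 gives finite-time guarantees. Section 5 presents the negative results, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Thompson Sampling for Feature Selection

### 2.1 Set-up and notations

Playing $S\subseteq[K]$ returns a reward vector $r\in\{0,1\}^S$ with law $P_S$, independently of the past. Its coordinates may be dependent. This covers the online setting with i.i.d. batches. It also covers the offline setting, where we condition on the data and the randomness comes from resampling.

**Algorithm 1** Thompson sampling for feature selection

> **Input:** positive integers $a_k,b_k$ for $k\in[K]$, for example $a_k=b_k=1$.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Draw independent $\theta_k\sim\mathrm{Beta}(a_k,b_k)$ and set $S_t=\{k:\theta_k\ge1/2\}$.
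> 2. Observe $r\sim P_{S_t}$.
> 3. For $k\in S_t$, set $a_k\leftarrow a_k+r_k$ and $b_k\leftarrow b_k+1-r_k$.

Let $q_k(t)$ be the posterior probability of $\{\theta_k\ge1/2\}$ at the start of round $t$. The algorithm *converges to $S$* if $q(t)\to\mathbf 1_S$. It is *consistent* if it converges to $S^*$ almost surely.

The *advantage* of feature $k$ in the company of $S$ is

$$u_k(S)=2E_{P_{S\cup k}}[r_k]-1 .$$

It does not depend on whether $k\in S$. A set $S$ is *stable* if $u_k(S)>0$ for all $k\in S$ and $u_k(S)<0$ for all $k\notin S$.

**Assumption 1 (Regularity)** *(i) $u_k(S)\neq0$ for all $k$ and $S$. (ii) Whenever $k\in S$, there are two reward vectors of positive $P_S$-probability that differ only in coordinate $k$.*

Part (ii) can always be enforced by flipping each reward independently with a small probability. This multiplies all the advantages by the same positive number.

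### 2.2 Rewards that measure a marginal contribution

**Assumption 2 (Potential)** *There are a set function $F$ and constants $c_k>0$ such that $u_k(S)=c_k\,[F(S\cup k)-F(S\setminus k)]$ for all $k$ and $S$.*

This assumption can be met by design, whatever the DGP. Take any base learner. Let $\hat R(S)\in[0,1]$ be its test loss in the current round when fitted on $S$, and put $R(S)=E\hat R(S)$. Fix a price $\nu\in(0,1)$ and, given the losses, draw independently

$$r_k\sim\mathrm{Bernoulli}\Big(\frac12+\frac{\hat R(S\setminus k)-\hat R(S)-\nu}{5}\Big).\tag{1}$$

This is a binary version of leave-one-covariate-out (LOCO) importance [Lei et al., 2018]. It satisfies Assumption 2 with $F(S)=-R(S)-\nu|S|$. It satisfies Assumption 1 for all but finitely many $\nu$.

Assumption 2 also holds when the mean reward is an affine function of the Shapley value of $k$ in the game $-R$ restricted to $S$, because the Shapley value has a potential [Hart and Mas-Colell, 1989]. The same is true of conditional permutation importance for the predictor $E[y\mid x_S]$ under squared loss, which equals twice its LOCO importance.

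## 3 Consistency of Thompson Sampling

### 3.1 Convergence

We first identify the possible limits, for arbitrary rewards.

**Theorem 3.1 (Possible limits)** *Under Assumption 1, the following hold.*

1. *Almost surely on the event that $q(t)$ converges, its limit is $\mathbf 1_S$ for a stable set $S$, and $S_t=S$ in all but $O(\log T)$ of the first $T$ rounds.*
2. *The algorithm converges to each stable set with positive probability.*

Proof: See Appendix A. □

Our main result is that convergence always occurs when the rewards have a potential.

**Theorem 3.2 (Almost sure convergence)** *Under Assumptions 1 and 2, Algorithm 1 converges almost surely to a stable set. The stable sets are the local maxima of $F$ with respect to adding or deleting one feature. Hence the algorithm is consistent if and only if $S^*$ is the only local maximum of $F$.*

Proof: See Appendix B. □

With reward (1), Thompson sampling therefore always finds a local minimum of the penalized risk $R(S)+\nu|S|$. The learner may be misspecified or badly tuned. In the language of games, Thompson samplers who each choose between a risky action and a known safe one converge to a strict Nash equilibrium in every weighted potential game satisfying Assumption 1.

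The key observation is that the weight $\prod_k1/q_k$ on the Beta parameters is preserved by the dynamics, whatever the reward law (Lemma A.2). Relative entropy with respect to this weight can only decrease, and it decreases by $O(\log L)$ in $L$ rounds. This forces the law of the posteriors to be spread out, so they rarely sit where the advantage of some feature nearly vanishes. Everywhere else, the drift of $F$ dominates the noise.

### 3.2 Conditions on the DGP

Suppose that $y$ and the predictions lie in $[0,1]$, and use reward (1) online with squared loss. Let the learner be *risk consistent*: as the batch size grows, $R(S)\to R_\infty(S):=E\,\mathrm{Var}(y\mid x_S)$ for every $S$.

Call $S$ *self-sustaining* if deleting any member increases $R_\infty$ and adding any single feature leaves $R_\infty$ unchanged. This is a property of the DGP alone. Let $\nu_0$ be the smallest nonzero value of $R_\infty(S\setminus k)-R_\infty(S)$.

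**Corollary 3.1 (Which DGPs are recovered)** *Fix $\nu\in(0,\nu_0)$. For all sufficiently large batch sizes, Algorithm 1 is consistent if and only if $S^*$ is the only self-sustaining set. This holds whenever $f=\sum_{k\in S^*}f_k(x_k)$ with bounded nonconstant components and the law of $x$ has the same null sets as the product of its marginals.*

Proof: See Appendix B.3. □

The condition on $x$ holds for any positive density on a product set, so it permits arbitrarily strong correlation. In contrast, if the features are independent random signs and $f$ is a function of $x_1x_2$, the empty set is self-sustaining. With positive probability the algorithm then selects nothing.

## 4 Recovery in Polynomially Many Rounds

Theorem 3.2 is asymptotic. For a rate we use the following condition, and we no longer need Assumptions 1 and 2.

**Assumption 3 (Aggregate identifiability)** *There are $\alpha,w\in(0,1]$ such that for every $S$,*

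$$\sum_{k\in S^*\setminus S}\big(u_k(S)-\alpha\big)+w\sum_{k\in S\setminus S^*}\big(-u_k(S)-\alpha\big)\ge0 .$$

Strong identifiability requires every summand to be nonnegative. Here a proxy may be rewarded and a signal may be masked, provided that the omitted signals compensate in total.

**Theorem 4.1 (Finite-time recovery)** *Let Assumption 3 hold. Given $T\ge1$, put $\varepsilon=\alpha/16$ and $n_0=\lceil5\varepsilon^{-2}\log(12T/\varepsilon)\rceil$. With $\mathrm{Beta}(n_0,n_0)$ priors, Algorithm 1 satisfies*

$$E\sum_{t<T}|S_t\triangle S^*|\le n_0\,(K+d/w).$$

*The set of features played in more than half of these rounds equals $S^*$ with probability at least $1-2n_0(K+d/w)/T$.*

Proof: See Appendix C.1. □

We first apply this to least squares on a fixed sample of size $n$, where $K$ may far exceed $n$. Center $y$ and the columns $x_k$, and scale them to mean square one. Let $\hat\beta(S)$ be the least squares fit on $S$, and fix a maximal model size $m$.

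For $k\in S$ and $|S|\le m$, let $I_k(S)$ be either the increase in mean squared residual on deleting $k$, or $\hat\beta_k(S)^2$. The latter is half the in-sample permutation importance, averaged over permutations. For $|S|>m$, fit nothing and set $I_k(S)=0$.

Let $\phi\in(0,1]$ be a lower bound on the eigenvalues of $X_S^TX_S/n$ for $|S|\le m+d$. Put $\beta_{\min}=\min_{k\in S^*}|\hat\beta_k(S^*)|$ and $\eta=\max_k|x_k^Te|/n$, where $e$ is the residual of the fit on $S^*$.

**Corollary 4.1 (Correlated linear models)** *Let $r_k$ have mean $1/2+\phi\,(I_k(S)-\nu)/4$, where $\nu>0$. If*

$$2\eta^2/\phi^2\le\nu\le\phi^2\beta_{\min}^2/2\qquad\text{and}\qquad m\ge4/(\phi\nu),$$

*then Assumption 3 holds with $\alpha=\phi\nu/4$ and $w=\phi^2$.*

Proof: See Appendix C.2. □

For illustration, take a Gaussian linear model with bounded noise variance, in which the covariance eigenvalues and the magnitudes of the $d$ coefficients lie between two positive constants. When $n\ge Cd\log K$, standard concentration bounds give, with high probability, $\phi\asymp1$ for $m\asymp d$, $\beta_{\min}^2\asymp1/d$ and $\eta^2=O(\log K/(nd))$. Taking $\nu\asymp1/d$, the support is recovered with probability $0.9$ in $O(Kd^2\log K)$ rounds, and every fit uses $O(d)$ features. Such designs may violate the irrepresentable condition needed by the LASSO [Zhao and Yu, 2006].

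Next consider the LASSO as base learner. Wu [n.d.] shows that omitting signals can destroy the irrepresentable condition. With a milder penalty for unselected features, this does no harm. Fix the LASSO penalty and assume the columns are in general position. The solution on each subset is then unique and has at most $n$ nonzero entries [Tibshirani, 2013]. Let $B\neq\emptyset$ be the support of the solution on all $K$ features.

**Corollary 4.2 (LASSO rewards)** *Give reward $1$ to features selected by the LASSO on $S$, and a $\mathrm{Bernoulli}((1-\nu)/2)$ reward to the others, where $0<\nu\le1/(4|B|)$. Then Assumption 3 holds with $B$ in place of $S^*$, $\alpha=\nu$ and $w=1/(4n)$.*

Proof: See Appendix C.3. □

So whenever the full LASSO recovers $S^*$, this bandit recovers it in polynomially many rounds.

## 5 Limitations of Other Rewards and Sampling Rules

Assumption 2 cannot simply be dropped from Theorem 3.2. Ordinary permutation importance has no potential in general, and when a true coefficient falls below the reward threshold there may be no stable set.

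**Proposition 5.1 (Permutation importance can prevent convergence)** *There is a Gaussian linear model with three features that has the following property. Let the rewards satisfy Assumption 1 and have mean above $1/2$ exactly when the permutation importance in the population least squares fit exceeds $2$. Then almost surely $q(t)$ does not converge.*

Proof: See Appendix D.1. □

The sampling rule also matters. With probability $\delta\in(0,1)$, Algorithm 3 of Wu [n.d.] redraws a second Thompson set until it differs from the first, and plays their symmetric difference. Otherwise it plays the first set.

**Proposition 5.2 (Top-two sampling tests features in isolation)** *If $u_k(\{k\})>0$, the top-two algorithm has probability zero of converging to any set that excludes $k$.*

Proof: See Appendix D.2. □

Near a limit, the symmetric difference is almost always a singleton. One noise feature that is rewarded on its own therefore makes the top-two rule inconsistent, even in the additive models of Corollary 3.1. This does not contradict Wu's consistency result, since strong identifiability excludes such a feature.

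## 6 Discussion

When rewards measure marginal contributions, Thompson sampling performs a local search on the underlying score. Correlation and omitted variables affect its consistency only through the local optima of that score.

Several questions remain. Theorem 3.2 does not cover rewards obtained by hard thresholding an importance score. For these we identify the possible limits but do not prove convergence. Theorem 3.2 also gives no rate, and Theorem 4.1 uses a prior that depends on the margin and the horizon. Finally, we have not studied how to choose $\nu$ from the data.

## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

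A. Durand and C. Gagné. Thompson sampling for combinatorial bandits and its application to online feature selection. *AAAI Workshops*, 2014.

A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57, 1989.

A. Héliou, J. Cohen, and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

Y. Le and X. Lin. Counterfactual advantage-guided Thompson sampling for high-dimensional feature selection. arXiv:2612.42752, 2026.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113, 2018.

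X. Liu and L. Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.

Y. Liu and V. Ročková. Variable selection via Thompson sampling. *Journal of the American Statistical Association*, 2021.

N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Statist. Soc. B*, 72, 2010.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.

D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 1958.

C. Staerk, M. Kateri, and I. Ntzoufras. High-dimensional variable selection via low-dimensional adaptive learning. *Electronic Journal of Statistics*, 15, 2021.

B. Swenson and H. V. Poor. Smooth fictitious play in $N\times2$ potential games. arXiv:1912.00251, 2019.

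R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

E. (Y.) Wu. Limitations and opportunities of bandit algorithms for feature selection. Manuscript, n.d.

Y. Xiong, N. Chen, and X. Gao. Is Thompson sampling susceptible to algorithmic collusion? arXiv:2405.17463, 2024.

T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57, 2011.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2006.

# Appendix

## A Proof for Theorem 3.1

### A.1 Preliminaries

Constants $C$ may depend on $K$, the reward laws and the potential, but not on time. Let $\mathcal F_t$ be the history before round $t$. Put $\xi_k=2r_k-1$, $N_k=a_k+b_k$, $W_k=a_k-b_k$ and $\Delta=\min_{k,S}|u_k(S)|$.

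Write $S\sim q$ when $S$ contains each $k$ independently with probability $q_k$. Extend set functions multilinearly, so that $u_k(q)=E_{S\sim q}u_k(S)$. Then $E[\xi_k\mid\mathcal F_t,\,k\in S_t]=u_k(q(t))$ and $|\partial_ju_k|\le2$.

For one feature with parameters $(a,b)$, let $p_i$ be the $\mathrm{Binomial}(N-1,1/2)$ probabilities. The order statistic representation of the Beta law gives

$$Q(a,b):=P(\mathrm{Beta}(a,b)\ge1/2)=\sum_{i<a}p_i.$$

It follows that

$$Q(a+1,b)-Q(a,b)=\frac{p_a}2,\qquad Q(a,b)-Q(a,b+1)=\frac{p_{a-1}}2,\qquad\frac{p_a}{p_{a-1}}=\frac ba.\tag{2}$$

With $h=(p_a+p_{a-1})/4=\frac12P(\mathrm{Binomial}(N,1/2)=a)$, this becomes

$$q_k(t+1)-q_k(t)=\mathbf 1\{k\in S_t\}\,h_k\,(\xi_k-W_k/N_k).\tag{3}$$

We have $Q\ge1/2$ exactly when $W\ge0$. The bound on the central binomial coefficient and Hoeffding's inequality give

$$p_i,\ h\le N^{-1/2},\qquad h,\ \min(Q,1-Q)\le e^{-W^2/(2N)}.\tag{4}$$

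Splitting at $|W|=N^{0.6}$ shows that $h\,(W/N)^2\le CN^{-5/4}$.

Each play of $k$ raises $N_k$ by one. So for every function $\chi\ge0$,

$$E\sum_tq_k(t)\,\chi(N_k(t))\le\sum_{N\ge2}\chi(N).\tag{5}$$

**Lemma A.1 (Averages)** *Almost surely $N_k(t)\to\infty$, and if $q(t)\to q^\infty$ then $W_k/N_k\to u_k(q^\infty)$.*

Proof: If $N_k$ stayed bounded, $q_k$ would eventually be a positive constant. This contradicts the conditional Borel–Cantelli lemma, which also gives $N_k(t)\sim\sum_{\tau<t}q_k(\tau)$. The martingale $\sum_{\tau<t}\mathbf 1\{k\in S_\tau\}(\xi_k-u_k(q(\tau)))$ has predictable variation at most $\sum_{\tau<t}q_k(\tau)$. By the martingale strong law it is $o(N_k(t))$. □

### A.2 Invariance and entropy

The parameters $Z_t=(a_k(t),b_k(t))_{k\le K}$ form a Markov chain whose states are vectors of positive integers. Functions of the state are set to zero at all other integer vectors. Let $e_{S,r}$ be the increment caused by playing $S$ and receiving $r$, and define

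$$\pi(z)=\prod_k\frac1{q_k(z)}.$$

**Lemma A.2 (Invariance)** *For finitely supported $\rho$, one round maps the measure $\pi\rho$ to $\pi\rho'$, where*

$$\rho'(z)=E_{S\sim q(z),\ r\sim P_S}\ \rho(z-e_{S,r}).$$

*In particular, $\sum_z\pi\rho'=\sum_z\pi\rho$.*

Proof: Let $z'=z-e_{S,r}$ be a state. Multiplying the probability of the outcome $(S,r)$ at $z'$ by $\pi(z')$ gives

$$P_S(r)\prod_{l\notin S}\Big(\frac1{q_l(z')}-1\Big).\tag{6}$$

Since $z$ and $z'$ agree outside $S$, this also equals $\pi(z)$ times the probability of $(S,r)$ at $z$. Multiply by $\rho(z')$ and sum over $(S,r)$. □

Let $\sigma_k$ replace $(a_k,b_k)$ by $(a_k+1,b_k-1)$. Let $f_t$ be the law of $Z_t$, and put

$$g_{k,t}=q_kf_t,\qquad\mathcal E_{k,t}=\sum_z\Big(\sqrt{g_{k,t}(z)}-\sqrt{g_{k,t}(\sigma_kz)}\Big)^2.$$

**Lemma A.3 (Entropy budget)** *There is $C_0$ such that $\sum_{t<L}\mathcal E_{k,t}\le C_0\log(L+1)$ for every $k$, every $L$ and every initial state.*

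Proof: Let $\rho_t=f_t/\pi$ and $D_t=\sum_z\pi\rho_t\log\rho_t$. Let $Y_z=\rho_t(z-e_{S,r})$ with $(S,r)$ distributed as in Lemma A.2. Applying that lemma to $\rho_t$ and to $\rho_t\log\rho_t$ gives

$$D_t-D_{t+1}=\sum_z\pi(z)\big(E[Y_z\log Y_z]-EY_z\log EY_z\big)\ge\sum_z\pi(z)\,\mathrm{Var}\sqrt{Y_z}.$$

For the inequality, scale so that $EY=1$. Since $Y\log Y\ge2(Y-\sqrt Y)$, we get $E[Y\log Y]\ge2(1-E\sqrt Y)\ge1-(E\sqrt Y)^2$.

For each $S\ni k$, take the two vectors in Assumption 1(ii), and let $r$ be the one with $r_k=1$. Let $p_*>0$ be a lower bound on the probabilities of all the vectors so chosen. With $z'=z-e_{S,r}$,

$$\mathrm{Var}\big(\sqrt{Y_z}\mid S\big)\ge\frac{p_*}2\Big(\sqrt{\rho_t(z')}-\sqrt{\rho_t(\sigma_kz')}\Big)^2.$$

The variance is at least the mean conditional variance. As in (6), $\pi(z)$ times the probability of $S$ is $\prod_{l\notin S}(1/q_l(z')-1)$. Reindex by $z'$. The sum of these weights over $S\ni k$ is $\prod_{l\ne k}1/q_l(z')$, which is unchanged by $\sigma_k$ and turns $\rho_t$ into $g_{k,t}$. Hence

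$$D_t-D_{t+1}\ge\frac{p_*}2\,\mathcal E_{k,t}.$$

With $\mathsf H$ denoting Shannon entropy, the total decrease is

$$D_0-D_L=\mathsf H(Z_L)+\sum_lE\log\frac{q_l(0)}{q_l(L)}.$$

The state $Z_L$ takes at most $(L+1)^{2K}$ values. By (2), a play at most doubles $1/q_l$, and it occurs with probability $q_l$. Therefore $E[1/q_l(L)]\le1/q_l(0)+L$. Jensen's inequality gives $D_0-D_L\le3K\log(L+1)$, so we may take $C_0=6K/p_*$. □

A *$k$-line* is the set of states obtained by fixing $N_k$ and the parameters of all other features.

**Lemma A.4 (Spreading)** *Let $\psi\ge0$ have sum at most $V$ on every $k$-line, and vanish unless $N_k$ lies in a set $J$. For any deterministic finite set $I$ of rounds,*

$$E\sum_{t\in I}q_k(t)\psi(Z_t)\le2V\Big(E\sum_{t\in I}q_k(t)\mathbf 1\{N_k(t)\in J\}\Big)^{1/2}\Big(\sum_{t\in I}\mathcal E_{k,t}\Big)^{1/2}.$$

Proof: Write $g=g_{k,t}$. It vanishes past the end of each line. By Cauchy–Schwarz, with maximum and sums taken over one line,

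$$\max g\le\sum|g-g\circ\sigma_k|\le2\Big(\sum g\Big)^{1/2}\Big(\sum\big(\sqrt g-\sqrt{g\circ\sigma_k}\big)^2\Big)^{1/2}.$$

The line contributes at most $V\max g$. Sum over $t\in I$ and the lines with $N_k\in J$, and apply Cauchy–Schwarz again. □

**Lemma A.5 (No lasting indifference)** *Let $\omega_t=\min_j|u_j(q(t))|$. Then $P(\omega_t\to0)=0$.*

Proof: By Lemma A.3, there are a constant $C_1$ and infinitely many powers of two $T$ with

$$\sum_k\sum_{T\le t<2T}\mathcal E_{k,t}\le C_1.$$

Fix $\zeta>0$. Set $\varepsilon_K=\Delta$. We will choose positive numbers $\varepsilon_{K-1},\dots,\varepsilon_0$, in that order, with $\varepsilon_{l-1}\le\varepsilon_l/2$.

Let $q^{(l)}$ be $q$ with its first $l$ coordinates rounded to the nearest point of $\{0,1\}$. Then $|u_j(q^{(K)})|\ge\varepsilon_K$. So a state with $|u_j(q)|<\varepsilon_0$ belongs, for some $l$, to

$$B_{j,l}=\{z:\ |u_j(q^{(l-1)})|<\varepsilon_{l-1},\ \ |u_j(q^{(l)})|\ge\varepsilon_l\}.$$

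On an $l$-line, $u_j(q^{(l-1)})$ is a fixed affine function of $q_l$, with slope at most $2$ in absolute value. At a point of $B_{j,l}$, rounding $q_l$ changes it by at least $\varepsilon_l/2$. Hence the slope is at least $\varepsilon_l$ in absolute value, and $q_l\in[\varepsilon_l/4,1-\varepsilon_l/4]$. The values of $q_l$ on the part of the line in $B_{j,l}$ thus lie in an interval of length $2\varepsilon_{l-1}/\varepsilon_l$.

In that range, (4) gives $|W_l|=O(\sqrt{N_l})$. By the de Moivre–Laplace theorem, successive values of $q_l$ differ by at least $c(\varepsilon_l)N_l^{-1/2}$ for some $c(\varepsilon_l)>0$. A line with $N_l\le3T$ therefore has at most

$$V=1+\frac{2\varepsilon_{l-1}\sqrt{3T}}{\varepsilon_l\,c(\varepsilon_l)}$$

points in $B_{j,l}$. For large $T$ we have $N_l\le3T$ throughout $[T,2T)$, and Lemma A.4 yields

$$E\,\#\{t\in[T,2T):Z_t\in B_{j,l}\}\le\frac{8V}{\varepsilon_l}\sqrt{C_1T}\le\zeta T+O(\sqrt T),$$

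provided that $\varepsilon_{l-1}$ is small enough in terms of $\varepsilon_l$ and $\zeta$.

So the expected fraction of rounds in $[T,2T)$ with $\omega_t<\varepsilon_0$ is at most $K^2\zeta+o(1)$. On $\{\omega_t\to0\}$ this fraction tends to one. Fatou's lemma gives $P(\omega_t\to0)\le K^2\zeta$, and $\zeta$ was arbitrary. □

### A.3 Completing the proof

*Part 1.* Suppose $q(t)\to q^\infty$. By Lemma A.5, almost surely every $u_k(q^\infty)$ is nonzero. Lemma A.1 and (4) then give $q_k^\infty=\mathbf 1\{u_k(q^\infty)>0\}$. So $q^\infty=\mathbf 1_S$ with $S$ stable.

Moreover, eventually $|q_k-q_k^\infty|\le e^{-cN_k}$ with $c=\Delta^2/8$. For $k\in S$ we have $N_k\sim t$, so $k$ is omitted only finitely often. For $k\notin S$, the sum of $q_k$ over rounds with $N_k\ge(2/c)\log t$ is finite. Only finitely many plays occur in such rounds, so $N_k(T)=O(\log T)$.

*Part 2.* Let $S$ be stable and let $s_k$ be the sign of $u_k(S)$. Choose $\varepsilon>0$ so that $s_ku_k(q)\ge\Delta/2$ for all $k$ whenever $\|q-\mathbf 1_S\|_\infty\le\varepsilon$. Choose $L$ with $e^{-\Delta^2L/32}\le\varepsilon$ and $Ke^{-\Delta L/8}<1$.

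Any singleton can be played and can return either reward. So with positive probability the chain reaches a state where $N_k\ge L$ and $s_kW_k\ge N_k/2$ for all $k$. At that state, $U_k:=s_kW_k-\Delta N_k/4\ge L/4$.

As long as all $U_k\ge0$, (4) gives $\|q-\mathbf 1_S\|_\infty\le\varepsilon$. A play of $k$ then changes $U_k$ by a variable with mean at least $\Delta/4$ and range of length $2$. By Hoeffding's lemma, each $e^{-\Delta U_k/2}$ is a supermartingale until some $U_j$ becomes negative. The probability that this ever happens is at most $Ke^{-\Delta L/8}<1$. If it never happens, $N_k\to\infty$ and (4) give $q(t)\to\mathbf 1_S$. □

## B Proofs for Theorem 3.2 and Corollary 3.1

Put $\gamma_k=q_kh_k\le q_kN_k^{-1/2}$. Quantities inside sums over $t$ are evaluated at round $t$, and $u_k$ stands for $u_k(q(t))$.

### B.1 The energy bound

**Lemma B.1 (Finite energy)** *The quantities $\Gamma_T=E\sum_{t<T}\sum_k\gamma_ku_k^2$ are bounded in $T$.*

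Proof: *Step 1: expanding the potential.* Let $v_k=q_k(t+1)-q_k(t)$. Since $F$ is multilinear,

$$F(q(t+1))-F(q(t))=\sum_{A\ne\emptyset}\partial_AF(q(t))\prod_{k\in A}v_k.$$

By (3) and the independence of the inclusions,

$$E[v_k\mid\mathcal F_t]=\gamma_k\Big(u_k-\frac{W_k}{N_k}\Big),\qquad E\Big[\prod_{k\in A}|v_k|\ \Big|\ \mathcal F_t\Big]\le\prod_{k\in A}2\gamma_k.\tag{7}$$

We have $\partial_kF=u_k/c_k$ and $u_k(u_k-W_k/N_k)\ge\frac12u_k^2-\frac12(W_k/N_k)^2$. Terms with $|A|\ge3$ contribute at most $C\sum_k\gamma_k^3$ in absolute value. By (5), both $\gamma_k(W_k/N_k)^2$ and $\gamma_k^3$ have finite expected sums over all rounds.

Write $H_{jk}=\partial_ku_j=c_j\partial_j\partial_kF$, so that $|H_{jk}|\le2$. Since $F$ is bounded, summing over $t<T$ gives

$$\Gamma_T\le C+C_2\sum_{j\ne k}E\sum_{t<T}\gamma_j\gamma_k|H_{jk}|\,\mathbf 1\{N_k\le N_j\}.$$

Let $\kappa^2=4KC_2$. When $|u_j|>\kappa N_k^{-1/4}$, the summand is at most $2\gamma_ju_j^2/\kappa^2$. These terms contribute at most $\Gamma_T/2$ to the right side. As $\Gamma_T$ is finite,

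$$\Gamma_T\le C+C\sum_{j\ne k}\ \sum_{\ell=2,4,8,\dots}\Lambda_{jk}(\ell),\tag{8}$$

where, with $J=[\ell,2\ell)$,

$$\Lambda_{jk}(\ell)=E\sum_{t<T}\gamma_j\gamma_k|H_{jk}|\,\mathbf 1\{|u_j|\le\kappa\ell^{-1/4},\ N_k\in J,\ N_j\ge\ell\}.$$

Fix $j,k,\ell$ and put $\zeta=\ell^{-1/8}$.

*Step 2: rounds with $q_k<\zeta$.* The summand is at most $2q_jq_k(\ell N_j)^{-1/2}$. If $N_j\le\ell/\zeta$, bound this by $2\zeta q_j(\ell N_j)^{-1/2}$ and apply (5) to $j$. Otherwise bound it by $2\sqrt\zeta\,q_k/\ell$ and apply (5) to $k$. These rounds contribute at most $6\sqrt\zeta=6\ell^{-1/16}$.

*Step 3: the remaining rounds.* Call $t<T$ *active* if $q_k\ge\zeta$ and $N_k\in J$. Let $\tau_1$ be the first active round, and let $\tau_{i+1}$ be the first active round at or after $\tau_i+\ell^2$. The disjoint windows $[\tau_i,\tau_i+\ell^2)$ cover the active rounds. Let $M$ be their number. Define

$$\psi=h_k|H_{jk}|\,\mathbf 1\{|u_j|\le\kappa\ell^{-1/4},\ N_k\in J\}.$$

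On a $k$-line, $u_j$ is affine in $q_k$ with constant slope $H_{jk}$, and $q_k$ increases with $a_k$. So $\psi$ is supported on a run $a'\le a_k\le a''$. The increase of $q_k$ along this run is $\sum_{a'\le i<a''}p_i$, and hence

$$|H_{jk}|\sum_{a'\le i<a''}p_i\le2\kappa\ell^{-1/4}.$$

The sum of $h_k$ over the run is at most $\frac12\sum_{a'-1\le i\le a''}p_i$. By (4), the sum of $\psi$ on the line is at most $(\kappa+2)\ell^{-1/4}$.

Let $P_i$ be the conditional expectation, given $\mathcal F_{\tau_i}$, of the sum of $q_k\mathbf 1\{N_k\in J\}$ over window $i$. Apply Lemmas A.3 and A.4 to the chain restarted at $\tau_i$. The conditional expected sum of $q_k\psi$ over the window is at most $C\ell^{-1/4}\sqrt{P_i\log\ell}$.

By (5), $E\sum_{i\le M}P_i\le\ell$, so $E\sum_{i\le M}\sqrt{P_i}\le\sqrt{\ell\,EM}$. Since $\gamma_j\le\ell^{-1/2}$ when $N_j\ge\ell$, we obtain

$$\Lambda_{jk}(\ell)\le6\ell^{-1/16}+C\ell^{-1/4}\sqrt{EM\,\log\ell}.\tag{9}$$

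*Step 4: counting windows.* Let $\tau_i'$ be the minimum of $\tau_i+\ell^2$, $T$, and the first round after $\tau_i$ with $q_k<\zeta/2$ or $N_k\notin J$. Call window $i$ *exceptional* if $q_k(\tau_i')\ge\zeta/2$.

At most one window has $\tau_i'=T$ or $N_k(\tau_i')\notin J$. Every other exceptional window consists of $\ell^2$ rounds with $q_k\ge\zeta/2$ and $N_k\in J$. By (5), the expected number of these is at most $2/(\ell\zeta)\le2$.

The decrease $q_k(\tau_i)-q_k(\tau_i')$ is at least $\zeta/2$ in a window that is not exceptional, and it is always at least $-1$. The event $\{t\in\bigcup_i[\tau_i,\tau_i')\}$ belongs to $\mathcal F_t$. Therefore (7) and Cauchy–Schwarz give

$$\begin{aligned}\frac\zeta2EM-6&\le E\sum_{t<T}\gamma_k\Big(|u_k|+\frac{|W_k|}{N_k}\Big)\mathbf 1\{N_k\in J\}\\&\le\Big(E\sum_t\gamma_k\mathbf 1\{N_k\in J\}\Big)^{1/2}(2\Gamma_T+C)^{1/2}\le\ell^{1/4}(2\Gamma_T+C)^{1/2}.\end{aligned}$$

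Thus $EM\le C\ell^{3/8}(1+\Gamma_T)^{1/2}$, and (9) becomes

$$\Lambda_{jk}(\ell)\le C\ell^{-1/16}\sqrt{\log\ell}\ (1+\Gamma_T)^{1/4}.$$

This is summable over powers of two. By (8), $\Gamma_T\le C+C(1+\Gamma_T)^{1/4}$, so $\Gamma_T$ is bounded. □

### B.2 Proof for Theorem 3.2

For each $\varepsilon>0$, (7) and Lemma B.1 give

$$E\sum_t\|q(t+1)-q(t)\|_1\,\mathbf 1\{\omega_t\ge\varepsilon\}\le\frac{2}{\varepsilon^2}\sup_T\Gamma_T<\infty.$$

Almost surely the series is finite for all rational $\varepsilon>0$. By Lemma A.5, there is also a rational $\varepsilon>0$ with $\omega_t\ge2\varepsilon$ infinitely often. Choose such a round $t_0$, late enough that the tail of the series from $t_0$ is below $\varepsilon/2$.

The function $\min_j|u_j|$ is $2$-Lipschitz for $\|\cdot\|_1$. By induction, $\omega_t\ge\varepsilon$ for all $t\ge t_0$. Hence $q(t)$ has finite total variation and converges.

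By Theorem 3.1, the limit is a stable set and every stable set occurs with positive probability. Under Assumptions 1 and 2, stability is the same as local maximality of $F$. □

### B.3 Proof for Corollary 3.1

Each difference $R_\infty(S\setminus k)-R_\infty(S)$ is zero or at least $\nu_0$, and there are finitely many of them. For large batches, Assumption 1 therefore holds and the stable sets are the self-sustaining sets. Theorem 3.2 gives the first claim.

Let $f$ be additive and $S$ self-sustaining. Put $e=f-E[f\mid x_S]$. Since no addition lowers the risk, $E[e\mid x_{S\cup k}]=0$ for every $k$. Hence

$$Ee^2=E[ef]=\sum_{k\in S^*}E[e\,f_k(x_k)]=0.$$

So $f$ is almost surely a function of $x_S$. The same is then true under the product of the marginals, where it forces $f_k$ to be constant for $k\in S^*\setminus S$. Thus $S\supseteq S^*$. Deleting a noise feature from such a set leaves $R_\infty$ unchanged, so $S=S^*$. Finally, a stable set exists because $F$ has a maximum. □

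## C Proofs for Results in Section 4

### C.1 Proof for Theorem 4.1

We show that for arbitrary rewards and every $k$,

$$E\sum_{t<T}\mathbf 1\{k\notin S_t\}\,(u_k(S_t)-8\varepsilon)\le3\varepsilon n_0,\tag{10}$$

$$E\sum_{t<T}\mathbf 1\{k\in S_t\}\,(-u_k(S_t)-8\varepsilon)\le3\varepsilon n_0.\tag{11}$$

Sum (10) over $k\in S^*$ and $w$ times (11) over $k\notin S^*$. Since $\alpha=16\varepsilon$, Assumption 3 gives

$$8\varepsilon w\,E\sum_{t<T}|S_t\triangle S^*|\le3\varepsilon n_0(d+wK).$$

This proves the first claim. A wrong majority requires $\sum_{t<T}|S_t\triangle S^*|\ge T/2$, so Markov's inequality proves the second.

*Proof of (10).* Let $O=1/Q-1$ and $Y(a,b)=\sum_{i\ge a}O(i,b)$. A reward of one lowers $Y$ by exactly $O(a,b)$. A reward of zero raises it by $\sum_{i\ge a}[O(i,b+1)-O(i,b)]$. We split this sum at $i=(1+\varepsilon)b$.

By (2),

$$\frac{O(i,b+1)-O(i,b)}{O(i,b)-O(i+1,b)}=\frac{i\,Q(i+1,b)}{b\,Q(i,b+1)}=\frac{\bar\theta}{1-\bar\theta},$$

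where $\bar\theta=E[\theta\mid\theta\ge1/2]$ for $\theta\sim\mathrm{Beta}(i,b)$. By the monotone likelihood ratio property, $\bar\theta$ increases with $i$.

At $i=\lfloor(1+\varepsilon)b\rfloor$ we have $Q\ge1/2$. The mean of $\theta$ is within $\varepsilon/4$ of $1/2$, and its standard deviation is at most $\varepsilon/4$ because $b\ge n_0\ge2/\varepsilon^2$. So $\bar\theta-1/2\le2E|\theta-1/2|\le\varepsilon$. The ratio above is therefore at most $1+8\varepsilon$ for all $i\le(1+\varepsilon)b$. By telescoping, these terms sum to at most $(1+8\varepsilon)O(a,b)$.

For $i>(1+\varepsilon)b$ we have $Q(i,b+1)\ge1/2$, and Hoeffding's inequality gives

$$O(i,b+1)\le2\exp\Big(-\frac{(i-b)^2}{2(i+b)}\Big)\le2e^{-\varepsilon(i-b)/5}.$$

These terms sum to at most $(12/\varepsilon)e^{-\varepsilon^2b/5}\le1/T$.

Since $QO=1-Q$, the conditional mean increment of $Y(a_k,b_k)$ in one round is at most

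$$-(1-q_k)\big(u_k(q(t))-8\varepsilon\big)+1/T.$$

The first term is minus the conditional mean of the summand in (10). Also $Y\ge0$. As $O(i,n_0)\le1$ for $i\ge n_0$, the same tail bound gives $Y(n_0,n_0)\le\varepsilon n_0+2$. So the left side of (10) is at most $\varepsilon n_0+3\le3\varepsilon n_0$.

*Proof of (11).* Let $U=-W_k-\varepsilon N_k$. It starts at $-2\varepsilon n_0$ and changes by $-\xi_k-\varepsilon\le1$ at each play. When $U>0$, (4) gives $q_k\le e^{-\varepsilon^2n_0}\le1/T$. The final value $U_T$ is at most one plus the number of plays made while $U>0$, so $EU_T\le2$. Thus

$$E\sum_{t<T}\mathbf 1\{k\in S_t\}(-u_k(S_t)-\varepsilon)=EU_T-U_0\le2+2\varepsilon n_0\le3\varepsilon n_0,$$

which implies (11). □

### C.2 Proof for Corollary 4.1

Let $M=S^*\setminus S$ and $A=S\setminus S^*$. Since $u_k(S)=\frac\phi2(I_k(S\cup k)-\nu)$, we must show

$$\sum_{k\in M}\big(I_k(S\cup k)-\nu\big)-\phi^2\sum_{k\in A}\big(I_k(S)-\nu\big)\ge\frac\nu2\big(|M|+\phi^2|A|\big).\tag{12}$$

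Fitted values have mean square at most one. So $\|\hat\beta(S)\|^2\le1/\phi$ whenever $|S|\le m+d$.

*Case $|S|<m$.* Let $g=X^T(y-X\hat\beta(S))/n$. For $k\notin S$, let $s_k\le1$ be the mean squared residual of $x_k$ regressed on $X_S$. Adding $k$ gives it the coefficient $g_k/s_k$ and lowers the mean squared residual by $g_k^2/s_k$. So both choices of importance satisfy

$$g_k^2\le I_k(S\cup k)\le\hat\beta_k(S\cup k)^2.\tag{13}$$

In particular, the reward means lie in $[1/4,3/4]$.

Put $g^*=X^Te/n$ and $v=\hat\beta(S)-\hat\beta(S^*)$. Then $X^TXv/n=g^*-g$. The vector $g$ vanishes on $S$, and $g^*$ vanishes on $S^*$. Hence

$$\phi\|v\|^2\le v^T(g^*-g)=v_A^Tg_A^*-v_M^Tg_M.$$

By Cauchy–Schwarz, $\|g_M\|^2+\eta^2|A|\ge\phi^2\|v\|^2$. We have $|v_k|\ge\beta_{\min}$ on $M$. On $A$, (13) applied to $S\setminus k$ gives $v_k^2\ge I_k(S)$. Therefore

$$\sum_{k\in M}I_k(S\cup k)-\phi^2\sum_{k\in A}I_k(S)\ge\phi^2\beta_{\min}^2|M|-\eta^2|A|\ge2\nu|M|-\frac{\phi^2\nu}2|A|.$$

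This implies (12).

*Case $|S|\ge m$.* Here $\sum_{k\in A}I_k(S)\le1/\phi$, so (12) holds if $|A|\ge3d/\phi^2+2/(\phi\nu)$. From $d\beta_{\min}^2\le1/\phi$ we get $d\le\phi/(2\nu)$. The required size is thus at most $7/(2\phi\nu)$, while $|A|\ge m-d\ge7/(2\phi\nu)$. □

### C.3 Proof for Corollary 4.2

The advantage $u_k(S)$ is $1$ if the LASSO on $S\cup k$ selects $k$, and $-\nu$ otherwise. If $S\supseteq B$, the solution on $S$ is the full solution, and every summand in Assumption 3 is zero.

Suppose $B\not\subseteq S$. Then some $k\in B\setminus S$ is selected when added to $S$. If none were, the solution on $S$ would satisfy the optimality conditions on $S\cup B$. By uniqueness it would equal the full solution, whose support is not contained in $S$.

So the first sum in Assumption 3 is at least $1-2\nu|B|\ge1/2$. At most $n$ features are selected on $S$, so the second term is at least $-2nw=-1/2$. □

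## D Proofs for Results in Section 5

### D.1 Proof for Proposition 5.1

Let $x_2,x_3,e,\epsilon$ be independent standard normal variables, and put

$$x_1=0.5x_2+0.8x_3+\sqrt{0.11}\,e,\qquad y=-0.4x_1+1.1x_2+10x_3+\epsilon.$$

All features have unit variance. The permutation importance of $k$ in $S$ is therefore $2\beta_k(S)^2$, where $\beta(S)$ is the population least squares fit. It exceeds $2$ exactly when $|\beta_k(S)|>1$.

The coefficient of $x_3$ exceeds $8$ in every set containing it, so a stable set must contain feature 3. None of the four candidates is stable:

| Set | Violation |
|---|---|
| $\{3\}$ | feature 1 enters, as $\beta_1(\{1,3\})=0.406/0.36>1$ |
| $\{1,3\}$ | feature 2 enters, as $\beta_2(\{1,2,3\})=1.1$ |
| $\{1,2,3\}$ | feature 1 leaves, as $\beta_1(\{1,2,3\})=-0.4$ |
| $\{2,3\}$ | feature 2 leaves, as $\beta_2(\{2,3\})=0.9$ |

By Theorem 3.1, convergence has probability zero. □

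### D.2 Proof for Proposition 5.2

Work on the event that $q(t)\to\mathbf 1_S$, where $k\notin S$. Let $\varepsilon_t\to0$ be the probability that one Thompson draw differs from $S$.

The singleton $\{k\}$ is played if the symmetric difference is used and the two draws are $S$ and $S\cup k$. This has probability $(1+o(1))\,\delta q_k/\varepsilon_t$.

To bound the total probability that $k$ is played, split according to whether the first draw contains $k$, equals $S$, or does neither. This gives at most

$$q_k+\frac{\delta q_k}{\varepsilon_t}+\frac{\delta\varepsilon_tq_k}{1-\varepsilon_t}=(1+o(1))\frac{\delta q_k}{\varepsilon_t}.$$

So, given that $k$ is played, it is played alone with probability tending to one.

Feature $k$ is played with probability at least $(1-\delta)q_k$ in every round. The argument of Lemma A.1 then gives $N_k\to\infty$ and $W_k/N_k\to u_k(\{k\})>0$ almost surely on this event. By (4), $q_k\to1$, which contradicts $k\notin S$. □
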